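# Budgeted connected subgraphs with few terminals: a conditionally tight trade-off between time and approximation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Connected subgraph problem; Node-weighted Steiner tree; Hardness of approximation; Subexponential algorithms; Wildlife corridors

**Abstract.** The connected subgraph problem asks for a connected set of vertices that contains given terminals, fits a budget on vertex costs and has maximum utility. Conrad, Gomes, van Hoeve, Sabharwal and Suter used it to model wildlife corridors and proved it NP-hard. We determine how far this hardness extends. For $n$-vertex graphs with at most $n^{\varepsilon/2}$ terminals, we give a deterministic $O(\log(1/\varepsilon))$-approximation that runs in time $2^{O(n^\varepsilon)}$ and never exceeds the budget. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, this ratio is optimal up to an absolute constant factor for all small $\varepsilon$, even without terminals. For a bounded number of terminals, every constant factor is NP-hard to achieve, whereas under the same assumption no factor tending to infinity is NP-hard. The same trade-off holds for cost minimization when half of the utility target suffices.

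## 1. Introduction and overview

A planner who links a few reserves by a wildlife corridor must buy a connected set of parcels with limited funds, and wants those parcels to hold as much habitat as possible. Conrad et al. [8] formalized this task as the *connected subgraph problem*. They proved it NP-complete even without terminals, so that both maximizing utility and minimizing cost are NP-hard. They also showed that the minimum cost is NP-hard to approximate within 1.36.

In the algorithms literature the two versions are called the *budgeted* and the *quota* node-weighted Steiner tree problems. The quota problem contains Set Cover [15], and its polynomial-time approximability is $\Theta(\log n)$ unless P = NP [10,16,19]. The budgeted problem is less well understood. Improving on Guha et al. [13], Moss and Rabani [19] obtained ratio $O(\log n)$ with twice the budget; their main subroutine was later corrected [16]. Bateni et al. [3] achieve ratio $O(\log n)$ within the budget when there are no terminals. With one terminal they achieve $O(\delta^{-2}\log n)$ with $1+\delta$ times the budget. On the negative side, Kortsarz and Nutov [17] exclude a polynomial-time ratio of $o(\log\log n)$ unless NP has quasi-polynomial-time algorithms. This bound is not an NP-hardness result, so it is natural to ask whether any growing factor is NP-hard.

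Other research allows more than polynomial time. Ghuge and Nagarajan [12] obtain ratio $O(\log n/\log\log n)$ in quasi-polynomial time for a directed problem that includes the one-terminal case. Trade-offs between time and ratio have been studied for Set Cover [9] and, recently, for directed and group Steiner problems and their budgeted forms [4,14]. In the recursive greedy methods of [7,12] the ratio is proportional to the depth of the recursion. Time $2^{n^\varepsilon}$ corresponds to a depth of order $1/\varepsilon$.

Our main contribution is an algorithm for the connected subgraph problem that loses only the *logarithm* of this depth. With at most $n^{\varepsilon/2}$ terminals it has the constant ratio $O(\log(1/\varepsilon))$ in time $2^{O(n^\varepsilon)}$, and it respects the budget exactly. We prove a matching lower bound under the assumption that NP is not contained in
$$\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}\big(2^{n^\delta}\big).$$
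This assumption is much weaker than the Exponential Time Hypothesis. The lower bound is a quantitative counterpart of [17], and we claim no novelty for its technique of layering Set Cover instances.

Under the same assumption, our algorithm shows that the bound of [17] *cannot* be turned into an NP-hardness result, and neither can any other growing bound for a bounded number of terminals. A whole range of ratios is then neither achievable in polynomial time nor NP-hard, a possibility discussed in general terms by Feige [11].

Section 2 defines the problem and states the results. Section 3 describes the linear program and the three phases of the algorithm, and Section 4 concludes. The proofs are in Appendices A and B.

## 2. Problem description: connected subgraphs under a budget

### 2.1. The connected subgraph problem

We call a nonempty vertex set *connected* if it induces a connected subgraph. Costs and utilities of sets are sums over their vertices.

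**Definition 1** (*Connected subgraph problem* [8]). An instance consists of an undirected graph $G=(V,E)$ on $n$ vertices, terminals $T\subseteq V$, and non-negative integer costs $c(v)$ and utilities $u(v)$. A solution is a connected set $S\supseteq T$.

1. *Utility Maximization:* given a budget $C$, maximize $u(S)$ subject to $c(S)\le C$.
2. *Cost Minimization:* given a target $U$, minimize $c(S)$ subject to $u(S)\ge U$.

An $\alpha$-approximation for Utility Maximization returns a solution of cost at most $C$ and utility at least $\mathrm{OPT}/\alpha$. A *half-target* $\alpha$-approximation for Cost Minimization returns a solution of utility at least $U/2$ whose cost is at most $\alpha$ times the optimum for the full target $U$.

Guarantees refer to feasible instances. All algorithms and reductions are deterministic, and running times omit a polynomial factor in the input length.

### 2.2. Worst-case complexity analysis

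**Theorem 1** (*Tight trade-off*). *There are absolute constants $\beta_1,\beta_2>0$ with the following properties.*

1. *For every fixed $0<\varepsilon\le1/2$, Utility Maximization with $|T|\le n^{\varepsilon/2}$ has a $\beta_1\log(1/\varepsilon)$-approximation running in time $2^{O(n^\varepsilon)}$.*
2. *If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, then for every sufficiently small $\varepsilon>0$ it has no $\beta_2\log(1/\varepsilon)$-approximation running in time $2^{O(n^\varepsilon)}$, even without terminals.*

*Both statements also hold for half-target approximation of Cost Minimization.*

Some restriction on the terminals is to be expected, since for arbitrary $T$ even deciding whether the budget suffices is NP-hard. The theorem has the following consequence for the NP-hardness result of [8].

**Corollary 1** (*Limit of NP-hardness*). *Consider Utility Maximization with a bounded number of terminals.*

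1. *Approximation within any constant factor is NP-hard, even without terminals.*
2. *If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ and $\alpha(n)\to\infty$, then approximation within $\alpha(n)$ is not NP-hard, even under polynomial-time Turing reductions. If moreover $\alpha(n)=o(\log\log n)$, it is not possible in polynomial time either.*

The upper bound is a case of a more general statement.

**Theorem 2** (*Algorithm*). *For every integer $s\ge2$, Utility Maximization can be approximated in time $n^{O(s+|T|)}$ within a factor*
$$O\!\left(\log\Big(2+\frac{\log n}{\log s}\Big)\right).$$
*The implied constants are absolute.*

For bounded $|T|$, the endpoint $s=2$ runs in polynomial time and meets the lower bound of [17]. The lower bound in Theorem 1 comes from the following reduction.

**Theorem 3** (*Gap reduction*). *There is a constant $K_0$ with the following property. Given an integer $\tau\ge2$ and a 3-CNF formula of size $m\ge2$, one can construct in time $m^{2^{K_0\tau}}$ an instance without terminals, with utilities in $\{0,1\}$, and numbers $C,U>0$ such that:*

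1. *if the formula is satisfiable, some connected set has cost at most $C$ and utility $U$;*
2. *otherwise every connected set $S$ satisfies $u(S)/U\le(1+c(S)/C)/\tau$.*

## 3. Solving the connected subgraph problem approximately

Fix $s$ and put
$$H=2\lfloor\log_s(2n)\rfloor+2,\qquad L=2\lceil\log_2(4H)\rceil .$$
Our goal is ratio $O(L)$.

For $A\subseteq V$, let $\operatorname{st}(A)$ be the least cost of a connected set containing $A$. Such a set can be found in time $n^{O(|A|)}$: guess the at most $|A|$ additional branching vertices of an optimal tree, and take a minimum spanning tree with respect to the interior costs of cheapest paths. We write $d(v,v')=\operatorname{st}(\{v,v'\})$, so distances include the costs of both ends.

### 3.1. Linear programming formulation

Let $G$ be connected, let $r$ be a root of cost zero, and let $\lambda>0$ be a rational price per unit of cost. Move the utility of each vertex to a new pendant vertex of cost zero, called a *client*. The graph now has at most $2n$ vertices. Give each edge $e=vv'$ the length $\ell(e)=c(v)+c(v')$.

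A *hub* is a nonempty set of at most $s$ vertices. List the hubs as $A_1,\dots,A_{N-1}$ in non-decreasing order of their weights $w_j=\operatorname{st}(A_j)$. Append one further hub $A_N=\{r\}$, and put $w_0=w_N=0$. Let $A_j^+$ consist of $A_j$ and its neighbors.

The variable $x_j$ opens hub $j$, and $x_{je}$ reserves edge $e$ for reaching that hub. The variable $y_t$ serves client $t$, and $m_{tj}$ says that $t$ relies on hub $j$. For $0\le i<j\le N$, the variable $f_{tij}$ says that $j$ is the first hub of index greater than $i$ on the route from $t$ to $r$. All variables lie in $[0,1]$. Writing
$$\Gamma_j=w_jx_j+\sum_e\ell(e)x_{je},$$
the program is

$$\text{maximize}\quad \tfrac12\sum_t u(t)y_t-9\lambda L\sum_{j=1}^N\Gamma_j \tag{1}$$

$$\text{subject to}\quad \sum_{j>i}f_{tij}=y_t\qquad\forall t,\ 0\le i<N \tag{2}$$

$$f_{tij}\le m_{tj}\le x_j\qquad\forall t,\ i<j \tag{3}$$

$$\sum_j m_{tj}\le Hy_t\qquad\forall t \tag{4}$$

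$$m_{tj}=0\qquad\text{if } j<N \text{ and } d(t,v)>2w_j\text{ for all }v\in A_j \tag{5}$$

$$(x_{je})_e\text{ supports a flow of value }f_{tij}\text{ from }\{v:d(t,v)\le2w_i\}\text{ to }A_j^+\qquad\forall t,\ i<j. \tag{6}$$

In (6) the $x_{je}$ are undirected edge capacities. Each triple $(t,i,j)$ has its own flow, and flow paths without edges are allowed. The program has size $n^{O(s)}$.

A route in an optimal tree may pass many branching vertices. By grouping them into hubs we can nevertheless satisfy (4).

**Lemma 1.** *For every connected set $S\ni r$, constraints (2)–(6) have a solution with $y_t=1$ for all clients in $S$ and $\sum_j\Gamma_j\le6c(S)$.*

### 3.2. Meeting the budget: a three-phase solution method

Phase I rounds the program. It visits the hubs in order and merges clusters of clients at each one, using each hub about $L$ times as often as the program prescribes. A cluster then misses its next hub with probability $e^{-\Omega(L)}$, and (4) limits the accumulated loss to about $He^{-\Omega(L)}$. This is why $L=O(\log H)$ suffices. The proof makes this idea precise with a deterministic potential.

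**Lemma 2.** *Let $G$ be connected, $c(r)=0$ and $\lambda>0$. In time $n^{O(s)}$ one can find a connected set $X\ni r$ such that, for every connected set $S\ni r$,*
$$u(X)-\lambda c(X)\ge\tfrac12u(S)-54\lambda L\,c(S).$$

Joining the terminals may consume almost the whole budget, so that part of the cost must not be multiplied by $L$. For vertices $r,r'$ of cost zero, possibly equal, define the *excess* of a connected set $S\ni r,r'$ by
$$\operatorname{ex}(S)=c(S)-d(r,r').$$
This notion comes from the work of Blum et al. [5] on orienteering. Phase II combines calls to Phase I by dynamic programming, so that only the excess is charged.

**Lemma 3.** *Let $G$ be connected, $c(r)=c(r')=0$ and $\lambda>0$. In time $n^{O(s)}$ one can find a connected set $X\ni r,r'$ such that, for every connected set $S\ni r,r'$,*
$$u(X)-\lambda\operatorname{ex}(X)\ge\tfrac12u(S)-109\lambda L\operatorname{ex}(S).$$

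Phase III cuts the result into affordable pieces. It adapts the trimming of [3,13] to excess.

**Lemma 4.** *Let $r,r'$ be vertices of cost zero with $d_0=d(r,r')<\infty$, and let $B>0$. Put*
$$V'=\{v:\operatorname{st}(\{r,r',v\})\le d_0+B/2\},$$
$$W=\{v:d(r,v)+d(v,r')-c(v)\le d_0+B/2\}\subseteq V'.$$
*Let $c'$ equal $c$ on $W$ and $2c$ elsewhere. Let $X\subseteq V'$ be a connected set containing $r,r'$, and put $\Delta=c'(X)-d_0$. In polynomial time one can cover $X$ by at most $1+4\Delta/B$ connected sets, each containing $r,r'$ and having $c$-cost at most $d_0+B$.*

To prove Theorem 2 we guess $O(|T|+1)$ key vertices of an optimal tree and apply Phases II and III between them.

## 4. Conclusion

With few terminals, and assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the best ratio for Utility Maximization in time $2^{O(n^\varepsilon)}$ is $\Theta(\log(1/\varepsilon))$. NP-hardness therefore extends to every constant factor and stops there. Our constants are large, and the algorithm is not meant to replace integer programming on actual corridor instances. The optimal coefficient of $\log(1/\varepsilon)$ remains open.

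## Appendix A. Proof details for the algorithm

**Proof of Lemma 1.** Root a spanning tree of $S$ at $r$. The *size* of a vertex $v$ is the number of vertices in its subtree. Its *height* $\eta(v)$ is the largest cost of a downward path starting at $v$, including $v$. For each non-leaf designate one child of greatest size, as in [22], and one child of greatest height.

Call the edge from a child $v$ to its parent $v'$ *paid* if $v$ is designated in either way, or if $\eta(v)>c(v')$. Call all other tree edges *shared*. If $t$ lies below a shared edge $vv'$, then
$$d(t,v')\le\eta(v)+c(v')\le2c(v'). \tag{7}$$

*The paid edges have total length at most $4c(S)$.* Their lower ends contribute at most $c(S)$. The upper ends of edges from designated children contribute at most $2c(S)$. Every other paid edge has $c(v')<\eta(v)$, and $\eta(v)$ is the cost of the path that starts at $v$ and follows the designated highest children. These paths are vertex-disjoint, as in the charging argument of [6]. The remaining upper ends therefore contribute at most $c(S)$.

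*Assigning hubs.* Put a vertex in band $k$ if its size lies in $[s^k,s^{k+1})$. The bands are $0,\dots,h$, where $h=\lfloor\log_s(2n)\rfloor$. Delete the tree edges between different bands, and let $K$ be a resulting component, in band $k$. The leaves of $K$ have disjoint subtrees of size at least $s^k$, all inside one subtree of size less than $s^{k+1}$. Thus $K$ has fewer than $s$ leaves. Hence the set $A_K$ of vertices with at least two children in $K$ has fewer than $s$ elements.

If a shared edge $vv'$ lies in $K$, then the designated largest child of $v'$ differs from $v$ and also lies in $K$. So $v'\in A_K$, and we assign the edge to the hub $A_K$. A shared edge $vv'$ between two bands is assigned to the hub $\{v'\}$. In both cases the hub contains $v'$ and has weight at least $c(v')$.

Since $\operatorname{st}(A_K)\le c(K)$, the distinct assigned hubs have total weight at most $2c(S)$. A path to the root meets at most $h+1$ components and $h$ edges between bands. Its edges are therefore assigned to at most $2h+1=H-1$ distinct hubs.

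*The solution.* Set $x_j=1$ for the assigned hubs and for $j=N$. Give each component of the forest of paid edges to the hub of the shared edge directly above it, or to hub $N$ if it contains $r$. Set $x_{je}=1$ for the edges of the components given to $j$. For each client $t\in S$ set $y_t=1$, and set $m_{tj}=1$ for $j=N$ and for the hubs assigned to edges on its root path.

Given such a $t$ and $i<N$, walk up from $t$ and stop just below the first shared edge whose hub has an index $j>i$. If there is none, stop at $r$ and take $j=N$. Set $f_{tij}=1$. All remaining variables are zero. Then $\sum_j\Gamma_j\le6c(S)$, constraints (2)–(4) hold, and (5) follows from (7).

For (6), let $v'$ be the upper end of the last shared edge crossed by the walk, or $v'=t$ if none was crossed. The hub of a crossed edge has index at most $i$, so (7) and the ordering of the hubs give $d(t,v')\le2w_i$. From $v'$ on, the walk stays in a paid component given to $j$, and it ends in $A_j^+$. □

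The next proof uses the arborescence packing theorem of Bang-Jensen, Frank and Jackson [2], in the weighted polynomial-time form of Post and Swamy [20].

**Packing theorem.** *Let a digraph with root $o$ have non-negative rational arc capacities. Suppose that at each vertex other than $o$ the entering capacity is at least the leaving capacity. In polynomial time one can list a probability distribution on out-arborescences rooted at $o$, not necessarily spanning, such that:*

- *each arc is used with probability at most its capacity;*
- *each vertex $v$ is present with probability at least the minimum of 1 and the maximum $o$–$v$ flow value.*

**Proof of Lemma 2.** Add the clients and solve the program. By Lemma 1, applied to $S$ with its clients, the optimum is at least $\frac12u(S)-54\lambda Lc(S)$. We construct a connected set $X\ni r$ for which $u(X)-\lambda c(X)$ is at least this optimum. Removing the clients from $X$ and restoring the utilities then proves the lemma.

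*Step 1: values of hubs and labels.* Put $\kappa=1/(2H)$ and
$$g_t(i)=y_t-\kappa\sum_{j>i}m_{tj}\qquad(0\le i\le N).$$
By (4), $y_t/2\le g_t(i)\le y_t$. Call hub $j$ *used* if $m_{tj}>0$ for some $t$. For a used hub let
$$\zeta_j=\max\{g_t(j):m_{tj}>0\},$$
and let $t_j$ attain the maximum. Then $0<\zeta_j\le1$ and $x_j>0$, by (3) and (4). Put $\zeta_j=0$ for unused hubs.

A *label* is a pair $a=(t,i)$ with $y_t>0$ and $0\le i<N$. For $j>i$ define
$$q_{aj}=\min\{1,\,Lf_{tij}/\zeta_j\},$$
with $q_{aj}=0$ when $f_{tij}=0$. Define non-negative numbers $Z_a(N),\dots,Z_a(i)$ by
$$Z_a(N)=0,\qquad Z_a(j-1)=q_{aj}\zeta_j+(1-q_{aj})Z_a(j). \tag{8}$$
We claim that
$$Z_a(i)\ge g_t(i). \tag{9}$$

Write $f_j=f_{tij}$ and $Z=Z_a$. Whenever $f_j>0$, constraint (3) gives
$$\zeta_j\ge g_t(j)\ge g_t(i)+\kappa\sum_{i<k\le j}f_k. \tag{10}$$
Let $j_0$ be the first index with $\sum_{i<k\le j_0}f_k\ge y_t/2$, and put $\theta=g_t(i)+\kappa y_t/2$. Then $\theta\le g_t(j_0)\le y_t$, and $\sum_{j\ge j_0}f_j\ge y_t/2$ by (2). Also $\zeta_j\ge\theta$ whenever $j\ge j_0$ and $f_j>0$. For $j\ge j_0$ we have
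$$\big(\theta-Z(j-1)\big)_+\le e^{-Lf_j/\theta}\,\big(\theta-Z(j)\big)_+ . \tag{11}$$
This is trivial if $f_j=0$, so let $f_j>0$. If $q_{aj}=1$ or $Z(j)\ge\theta$, the left side vanishes by (8). Otherwise
$$Z(j-1)=Z(j)+Lf_j\Big(1-\frac{Z(j)}{\zeta_j}\Big)\ge Z(j)+Lf_j\Big(1-\frac{Z(j)}{\theta}\Big),$$
so $\theta-Z(j-1)\le(1-Lf_j/\theta)(\theta-Z(j))$, and (11) follows.

Iterating (11) yields
$$\theta-Z(j_0-1)\le\theta e^{-Ly_t/(2\theta)}\le y_te^{-L/2}\le\kappa y_t/2 .$$
Thus $Z(j_0-1)\ge g_t(i)$. By (10), each remaining step of (8) either leaves $Z$ unchanged or averages it with a number that is at least $g_t(i)$. This proves (9).

*Step 2: clusters and the potential.* We process hubs $1,\dots,N$ in order and maintain a family of *clusters* with distinct labels. The cluster labeled $a=(t,i)$ has a connected set $X_a$ and a set $D_a\subseteq X_a$ of credited clients. The sets $D_a$ are pairwise disjoint. If $i=0$, then $X_a=D_a=\{t\}$. If $i>0$, then the cluster was created at hub $i$, we have $t=t_i$, and $X_a\supseteq A_i$.

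Write $w(a)=w_i$. Define the surplus of a cluster, and the potential after hub $j$, by
$$\sigma_a=u(D_a)-\lambda\big(c(X_a)+8w(a)\big),\qquad \Phi_j=\sum_a\sigma_aZ_a(j).$$
Initially there is one cluster $(t,0)$ for each client with $y_t>0$. By (9),
$$\Phi_0\ge\tfrac12\sum_tu(t)y_t. \tag{12}$$
At an unused hub we do nothing, and the potential is unchanged.

*Step 3: merging at a used hub $j$.* Put
$$\pi=\min\{1,Lx_j/\zeta_j\},\qquad \mu=\frac{L}{\pi\zeta_j},\qquad p_a=\frac{q_{aj}}{\pi}.$$
For each current cluster $a=(t,i)$ we have $p_a\le1$ by (3), and $p_a\le\mu f_{tij}$. By (6), the capacities $\mu x_{je}$ support a flow of value $p_a$ from $\{v:d(t,v)\le2w_i\}$ to $A_j^+$. Fix such a flow, and let $p_{av}$ be the amount that starts at $v$.

Form an auxiliary graph from $G$ by adding a root $o$ and one vertex for each current cluster. Its edges are:

- each edge $e$ of $G$, with capacity $\mu x_{je}$ and length $\ell(e)$;
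- an edge $av$ whenever $p_{av}>0$, with capacity $p_{av}$ and length $4w(a)$;
- an edge $ov$ for each $v\in A_j^+$, with capacity 1 and length 0.

Replace every edge by two opposite arcs of the same capacity, and let $F$ be the random arborescence given by the packing theorem. There is an $o$–$a$ flow of value $p_a$, and the total capacity entering $a$ is $p_a$. Therefore
$$\Pr[a\in F]=p_a,\qquad \mathbb E\,\operatorname{length}(F)\le2\mu\sum_e\ell(e)x_{je}+8\sum_ap_aw(a). \tag{13}$$

Each edge $av$, with $a=(t,i)$, can be realized in $G$ by a connected set of cost at most $4w_i$ that contains $v$ and meets $X_a$. Take a cheapest path from $v$ to $t$. If $i>0$, add a path of cost at most $2w_i$ from $t$ to $A_i$, which exists by (5) because $m_{ti}>0$.

Let $X(F)$ be the union of the following sets:

- a cheapest connected set containing $A_j$;
- the ends of the edges of $G$ used by $F$;
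- the sets $X_a$ with $a\in F$;
- the realizations of the edges $av$ used by $F$.

This union is connected, since the children of $o$ lie in $A_j^+$. Its cost is at most $w_j+\sum_{a\in F}c(X_a)+\operatorname{length}(F)$. Put $D(F)=\bigcup_{a\in F}D_a$ and $\sigma(F)=u(D(F))-\lambda(c(X(F))+8w_j)$. Then
$$\sigma(F)\ge\sum_{a\in F}\big(\sigma_a+8\lambda w(a)\big)-\lambda\big(9w_j+\operatorname{length}(F)\big),$$
and (13) gives
$$\mathbb E\,\sigma(F)\ge\sum_ap_a\sigma_a-\lambda\Big(9w_j+2\mu\sum_e\ell(e)x_{je}\Big). \tag{14}$$

Consider the experiment that with probability $\pi$ draws $F$ and merges its clusters, and otherwise does nothing. Score an outcome by
$$\Psi=\zeta_j\sigma(F)+\sum_{a\text{ not merged}}\sigma_aZ_a(j),$$
omitting the first term when nothing is done. We have $\pi p_a=q_{aj}$, $\pi\zeta_j\le Lx_j$ and $\pi\zeta_j\mu=L$. So (8) and (14) give
$$\mathbb E\,\Psi\ge\sum_a\sigma_a\big(q_{aj}\zeta_j+(1-q_{aj})Z_a(j)\big)-9\lambda L\Gamma_j=\Phi_{j-1}-9\lambda L\Gamma_j. \tag{15}$$
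The algorithm examines all listed outcomes and takes one of largest score.

Suppose that $j<N$ and that this outcome is a merge. Remove the merged clusters. If $\sigma(F)\ge0$, insert the cluster $(X(F),D(F))$ with label $(t_j,j)$. By (9), $Z_{(t_j,j)}(j)\ge\zeta_j$. Hence $\Phi_j\ge\Psi$, whether or not the new cluster is inserted. The same holds if nothing is done.

*Step 4: the output.* If hub $N$ is unused, then (2) with $i=N-1$ forces $y=0$, and $X=\{r\}$ suffices. Otherwise, (12) and (15) show that the score chosen at hub $N$ is at least the value of (1). Since $Z_a(N)=0$, this score is either $0$ or $\zeta_N\sigma(F)$. If it is positive, return $X(F)$, which contains $r$ and satisfies
$$u(X(F))-\lambda c(X(F))\ge\sigma(F)\ge\zeta_N\sigma(F).$$
If it is not positive, return $\{r\}$.

There are $N=n^{O(s)}$ steps. Starting from a basic optimal solution, all numbers used have bit length polynomial in the encoding length of the program. This gives the running time. □

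**Proof of Lemma 3.** Put $p(v)=d(r,v)$ and $d_0=p(r')$. Associate with each vertex the interval
$$J(v)=[\,p(v)-c(v),\ p(v)\,].$$
Adjacent vertices $v,v'$ have intersecting intervals, because $p(v)-c(v)\le p(v')$ and symmetrically. Let $\Xi$ be the set of midpoints between consecutive distinct interval endpoints.

*The algorithm.* A *state* is $(r,-\infty)$, $(r',+\infty)$ or an element of $V\times\Xi$. For states $(v,\xi)$ and $(v',\xi')$ with $\xi<\xi'$, form a *link* as follows. Let $\tilde c$ be $c$ with the costs of $v$ and $v'$ set to zero. Let $\tilde u$ equal $u$ on the vertices $z$ with $\xi<p(z)<\xi'$, and zero elsewhere. Apply Lemma 2 to $\tilde c,\tilde u$ with root $v$, and add a cheapest $v$–$v'$ path to obtain a set $Y$. The value of the link is
$$\tilde u(Y)-\lambda\tilde c(Y)-\lambda c(v').$$

The links form an acyclic digraph of polynomial size. Find a chain of links from $(r,-\infty)$ to $(r',+\infty)$ of largest total value, and let $X$ be the union of its sets. Then $X$ is connected and contains $r,r'$. No utility is counted twice and every cost is counted at least once, so $u(X)-\lambda c(X)$ is at least the value of the chain.

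*A good chain exists.* Fix $S$, and let $\nu(\xi)$ be the number of vertices of $S$ whose interval contains $\xi$. Since $S$ is connected, $\nu\ge1$ on $[0,d_0]$. Also $\int\nu=c(S)$.

Call $v\in S$ a *bottleneck* if some $\xi\in\Xi\cap(0,d_0)$ lies in $J(v)$ and has $\nu(\xi)=1$. Let $R$ be the set of the other vertices of $S$. At almost every $\xi\in[0,d_0]$, the number of intervals from $R$ containing $\xi$ is at most $2(\nu(\xi)-1)$, since it is zero when $\nu(\xi)=1$. Outside $[0,d_0]$ it is at most $\nu(\xi)$. Integration gives
$$c(R)\le2\operatorname{ex}(S). \tag{16}$$

Choose one witnessing point for each bottleneck, and order the resulting states as $(v_1,\xi_1),\dots,(v_{k-1},\xi_{k-1})$ by increasing $\xi$. Add $(v_0,\xi_0)=(r,-\infty)$ and $(v_k,\xi_k)=(r',+\infty)$. Let $R_j$ consist of the vertices of $R$ whose intervals lie in $(\xi_{j-1},\xi_j)$. These sets partition $R$. The set
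$$S_j=R_j\cup\{v_{j-1},v_j\}$$
consists of exactly those vertices of $S$ whose intervals meet $(\xi_{j-1},\xi_j)$.

The set $S_j$ is connected. Indeed, the vertices of $S$ whose intervals lie wholly to the left of $\xi_{j-1}$ are adjacent within $S$ only to one another and to $v_{j-1}$. The same holds on the right with $v_j$. A simple path in $S$ between two vertices of $S_j$ therefore cannot leave $S_j$.

In the $j$th link, $\tilde c(S_j)=c(R_j)$, and this also bounds the $\tilde c$-cost of the added path. By Lemma 2, the link has value at least
$$\tfrac12\tilde u(S_j)-54\lambda Lc(R_j)-\lambda c(R_j)-\lambda c(v_j).$$
No value $p(z)$ lies in $\Xi$, so the terms $\tilde u(S_j)$ sum to $u(S)$. Hence
$$u(X)-\lambda c(X)\ge\tfrac12u(S)-54\lambda Lc(R)-\lambda c(S).$$
Add $\lambda d_0$ to both sides and apply (16). □

**Proof of Lemma 4.** Root a spanning tree of $X$ at $r$, and let $P$ be its $r$–$r'$ path. Put $p(v)=d(r,v)$, computed in $G$ with costs $c$. Writing $v^-$ for the parent of $v$, define $\omega(r)=0$ and
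$$\omega(v)=\begin{cases}c'(v)+p(v^-)-p(v)&v\in P\setminus\{r\},\\ c'(v)&v\in X\setminus P.\end{cases}$$
These weights sum to $\Delta$. Since $p(v)\le p(v^-)+c(v)$, they are non-negative, and
$$\omega(v)\ge c(v)\quad\text{unless }v\in P\cap W. \tag{17}$$

While the remaining tree has weight greater than $B/4$, take a deepest vertex $v$ whose proper descendants weigh more than $B/4$. If the subtree of some child of $v$ weighs more than $B/4$, cut it off as a piece. Otherwise collect subtrees of children until their weight first exceeds $B/4$. These subtrees together with $v$ form a piece; delete the subtrees and keep $v$. The tree left at the end is the last piece.

Each step deletes weight greater than $B/4$, so there are at most $1+4\Delta/B$ pieces. Each piece $Y$ is a subtree whose top vertex $v$ satisfies $\omega(Y\setminus\{v\})\le B/2$. It remains to extend $Y$ to a connected set that contains $r,r'$ and costs at most $d_0+B$.

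If $Y\setminus\{v\}$ misses $P\cap W$, its cost is at most $B/2$ by (17). Add a cheapest connected set containing $r,r',v$. This costs at most $d_0+B/2$, because $v\in V'$.

Otherwise let $v'$ be the deepest vertex of $Y\cap P\cap W$. Then $v\in P$, and $Y$ contains the segment of $P$ from $v$ to $v'$. Telescoping along this segment and using (17) on the rest of $Y$ gives
$$c(Y\setminus\{v\})\le B/2+p(v')-p(v).$$
Add cheapest paths from $r$ to $v$ and from $v'$ to $r'$. The total cost is at most
$$B/2+p(v')+d(v',r')-c(v')\le d_0+B,$$
because $v'\in W$. □

**Proof of Theorem 2.** We may assume $\mathrm{OPT}>0$, since a feasible solution can be found in time $n^{O(|T|+1)}$. Let $\mathcal T$ be a spanning tree of an optimal solution.

*The guess.* Choose a centroid $z$ of $\mathcal T$, so that every component of $\mathcal T-z$ has utility at most $\mathrm{OPT}/2$. Take the minimal subtree containing $T\cup\{z\}$. Let $Q$ consist of $T\cup\{z\}$ and the vertices of degree at least three in this subtree. Then $|Q|\le2|T|+1$, and suppressing the other vertices of the subtree gives a tree on $Q$.

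The algorithm tries all $n^{O(|T|+1)}$ choices of $Q\supseteq T$ and of a tree on $Q$. It also tries all powers of two $U_0\le u(V)$, and returns the best feasible solution found. We analyze the correct guess, for which $\mathrm{OPT}/2<U_0\le\mathrm{OPT}$.

List as pairs $(r_i,r_i')$ the edges of the tree on $Q$, together with one pair $(q,q)$ for each $q\in Q$. Let $C_Q$ be the cost of $Q$, and from now on give the vertices of $Q$ cost zero. Put
$$d_i=d(r_i,r_i'),\qquad B=C+\tfrac12-C_Q-\sum_id_i,\qquad \lambda=\frac{U_0}{1000LB}.$$
For the correct guess $B\ge1/2$; guesses with $B\le0$ are skipped.

Suppose that connected sets $Y_i\ni r_i,r_i'$ have total excess at most $B$. Their union is connected, contains $T$ and has original cost at most $C+1/2$. Since costs are integers, it is feasible.

Let $V_i',W_i,c_i'$ be as in Lemma 4 for the pair $(r_i,r_i')$ and this $B$. The graph $G[V_i']$ is connected. A cheapest $r_i$–$r_i'$ path lies in $W_i$, so the distance between these vertices in $G[V_i']$ under $c_i'$ is still $d_i$.

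*Comparison sets.* Each component $K$ of $\mathcal T-Q$ has one or two neighbors in $Q$ within $\mathcal T$, and thus belongs to one pair $i$. A pair of distinct vertices owns at most one component, and it owns none only if its vertices are adjacent. The numbers $c(K)-d_i$ are non-negative and sum to at most $B$. Hence at most one of them exceeds $B/2$. Discard that component, if it exists.

Let $S_i$ consist of $r_i,r_i'$ and the remaining components of pair $i$. If $r_i\ne r_i'$ and their component was discarded, let $S_i$ be a cheapest $r_i$–$r_i'$ path instead. Then $S_i$ is connected and lies in $V_i'$. It contains an $r_i$–$r_i'$ path of cost between $d_i$ and $d_i+B/2$, and every such path lies in $W_i$. So $c(S_i\setminus W_i)\le c(S_i)-d_i$. Using also $z\in Q$, we obtain
$$\sum_i\big(c_i'(S_i)-d_i\big)\le2B,\qquad u\Big(\bigcup_iS_i\Big)\ge\mathrm{OPT}/2. \tag{18}$$

*Collecting utility.* For each $i$ in turn, apply Lemma 3 in $G[V_i']$ with costs $c_i'$, after setting the utilities of all previously collected vertices to zero. Call the result $X_i$, and put
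$$\Delta_i=c_i'(X_i)-d_i,\qquad \Delta=\sum_i\Delta_i,\qquad U'=u\Big(\bigcup_iX_i\Big).$$
The utilities of the sets $S_i$, each measured at the time of its call, sum to at least $\mathrm{OPT}/2-U'$. Adding the guarantees of Lemma 3 and using (18) gives
$$U'-\lambda\Delta\ge\tfrac12\big(\mathrm{OPT}/2-U'\big)-218\lambda LB .$$
Since $\mathrm{OPT}/4\ge250\lambda LB$, it follows that
$$U'\ge\tfrac23\lambda(B+\Delta). \tag{19}$$

*Restoring the budget.* If $\Delta_i>B$, Lemma 4 covers $X_i$ by at most $5\Delta_i/B$ sets of excess at most $B$. Complete each of them to a feasible solution with cheapest paths for all other pairs.

Every other $X_i$ has excess at most $\Delta_i\le B$. Pack these sets in order into groups whose values $\Delta_i$ sum to at most $B$, opening a new group only when necessary. Two consecutive groups have total value greater than $B$. So the number of groups is at most $1+2\sum\Delta_i/B$, where the sum is over these indices. Complete each group with cheapest paths in the same way.

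Altogether, at most $1+5\Delta/B$ feasible solutions cover $\bigcup_iX_i$. By (19), the best of them has utility at least
$$\frac{U'}{5(1+\Delta/B)}\ge\frac{2}{15}\lambda B\ge\frac{\mathrm{OPT}}{15000\,L}.$$
Finally, $L=O(\log(2+\log n/\log s))$, and the total time is $n^{O(s+|T|)}$. □

## Appendix B. Proof details for the lower bound and the trade-off

We use the following standard consequence of the PCP theorem [1] and parallel repetition [21].

**Label Cover theorem.** *Given an integer $\rho\ge1$ and a 3-CNF formula of size $m$, one can construct in time $m^{O(\rho)}$ a bipartite multigraph with edge set $\mathcal E$, label sets $\Sigma_1,\Sigma_2$ of size $2^{O(\rho)}$ for its left and right sides, and maps $\varphi_e:\Sigma_1\to\Sigma_2$. A labeling satisfies $e$ if $\varphi_e$ maps the label of its left end to the label of its right end. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $2^{-\rho}$ of them.*

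**Proof of Theorem 3.** We first build a weighted Set Cover instance in the manner of Lund and Yannakakis [18]. Take $\rho=\lceil\log_2(16\tau^2)\rceil$, and pad $\Sigma_2$ with unused labels so that $|\Sigma_2|\ge\tau$. The universe is $\mathcal E\times\{0,1\}^{\Sigma_2}$, of size $M\ge\tau$. The sets are:

- $\{(e,z):v\in e,\ z_{\varphi_e(a)}=1\}$ for each left vertex $v$ and $a\in\Sigma_1$;
- $\{(e,z):v\in e,\ z_a=0\}$ for each right vertex $v$ and $a\in\Sigma_2$.

The weight of each set is the degree of its vertex $v$. Put $k=2|\mathcal E|$ and $\gamma=2^{-4\tau-2}$. If the formula is satisfiable, a satisfying labeling gives a cover of weight $k$.

If it is unsatisfiable, we claim that every family of weight at most $\tau k$ leaves at least a fraction $\gamma$ of the universe uncovered. Let $\Lambda(v)$ be the set of labels that the family selects at $v$. The average of $|\Lambda(v)|+|\Lambda(v')|$ over the edges $e=vv'$ is at most $2\tau$. So this sum is at most $4\tau$ for at least half of the edges.

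If such an edge has $\varphi_e(\Lambda(v))\cap\Lambda(v')\neq\emptyset$, then choosing labels uniformly from the lists satisfies it with probability at least $1/(4\tau^2)$. These edges therefore make up at most a fraction $4\tau^22^{-\rho}\le1/4$ of $\mathcal E$. Thus at least a quarter of the edges have at most $4\tau$ selected labels and an empty intersection. For such an edge, $(e,z)$ is uncovered whenever $z$ is 0 on $\varphi_e(\Lambda(v))$ and 1 on $\Lambda(v')$. This holds for at least a fraction $2^{-4\tau}$ of the vectors $z$, which proves the claim.

*The graph.* Let $G_0$ be a single vertex, its *top*, with cost 0 and utility 1. For $j\ge1$, the graph $G_j$ consists of:

- a new top vertex of cost 0 and utility 0;
- for each set, a vertex adjacent to the top, with utility 0 and cost $M^{j-1}$ times the weight of the set;
- for each element, a separate copy of $G_{j-1}$, whose top is adjacent to the vertices of the sets containing that element.

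Output $G_h$, where
$$h=\tau/\gamma,\qquad U=M^h,\qquad C=hkM^{h-1}.$$
The Set Cover instance has size $m^{\tau^{O(1)}}$, and $h=2^{O(\tau)}$. So the construction takes time $m^{2^{O(\tau)}}$.

If the formula is satisfiable, take all tops and a cover of weight $k$ in every copy. This set is connected, has utility $U$, and costs $kM^{h-1}$ on each of the $h$ levels.

Suppose that it is unsatisfiable. Let $b_j$ be the maximum of
$$\frac{u(S)}{M^j}-\frac{c(S)}{\tau hkM^{j-1}}$$
over the connected sets $S$ of $G_j$ that contain the top. Then $b_0=1$, and $b_j\ge0$ for all $j$.

Let $j\ge1$, and let the set vertices of $S$ adjacent to the top have total weight $xk$ and cover a fraction $\phi$ of the elements. The set $S$ meets a copy of $G_{j-1}$ only if its element is covered, and it then meets the copy in a connected set containing its top. So the value of $S$ is at most $\phi\,b_{j-1}-x/(\tau h)$. By the claim, $\phi\le1-\gamma$ or $x>\tau$. Hence
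$$b_j\le\max\{(1-\gamma)b_{j-1},\ b_{j-1}-1/h\}.$$
The sequence is non-increasing, and it falls by at least $1/h$ whenever $b_{j-1}\ge1/\tau$. Therefore $b_h\le1/\tau$, which is the required inequality for sets containing the top of $G_h$.

If a connected set contains a neighbor of the top, we can add the top at no cost. Any other connected set avoiding the top lies in one copy of $G_{h-1}$ and has utility at most $U/M\le U/\tau$. □

**Proof of Theorem 1.** For Utility Maximization, part 1 follows from Theorem 2 with $s=\max\{2,\lceil n^{\varepsilon/2}\rceil\}$. Let $\alpha=O(\log(1/\varepsilon))$ be the resulting ratio.

For Cost Minimization, let $S^*$ be optimal. Guess a vertex of $S^*$ and add it to $T$. Guess $C\in\{0,1,2,4,\dots\}$ with $c(S^*)\le C\le2c(S^*)$. Run the algorithm $\lceil\alpha\rceil$ times with budget $C$, each time setting the utilities already collected to zero. While less than $U/2$ has been collected, $S^*$ retains utility at least $U/2$, so the next run gains at least $U/(2\alpha)$. The union of the outputs is therefore connected, has utility at least $U/2$ and costs at most $2\lceil\alpha\rceil c(S^*)$. Return the cheapest union that reaches $U/2$, over all guesses.

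For part 2, the assumption gives $\delta>0$ such that 3-SAT cannot be decided in time $2^{O(m^\delta)}$. For sufficiently small $\varepsilon\le\delta^2$, apply Theorem 3 with
$$\tau=\Big\lfloor\frac{\log_2(1/\varepsilon)}{2K_0}\Big\rfloor .$$
The reduction takes polynomial time, and $n^\varepsilon\le m^{\sqrt\varepsilon}\le m^\delta$.

In the unsatisfiable case, a connected set of cost at most $C$ has utility at most $2U/\tau$, and one of utility at least $U/2$ costs at least $(\tau/2-1)C$. So either kind of approximation, with ratio less than $\tau/2-1$ and time $2^{O(n^\varepsilon)}$, would decide 3-SAT in time $2^{O(m^\delta)}$. For small $\varepsilon$ we have $\tau/2-1>\log_2(1/\varepsilon)/(8K_0)$, which completes the proof. □

**Proof of Corollary 1.** Part 1 is Theorem 3 with constant $\tau$.

For part 2, suppose that 3-SAT reduces to $\alpha(n)$-approximation in time $O(m^k)$ for a constant $k$. Fix $0<\varepsilon\le1/2$. For all large $n$, the algorithm of Theorem 1 has ratio at most $\alpha(n)$, and smaller instances can be solved exactly. Answering the queries in this way decides 3-SAT in time $2^{O(m^{k\varepsilon})}$. Since $\varepsilon$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

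The last assertion is the bound of [17]. It also follows from Theorem 3 with $\tau=\lceil\log_2\log_2m\rceil$, for which the reduction takes quasi-polynomial time and $\log\log n=O(\tau)$. □
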